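# How Small Are the Small Gaussians? Maximum Likelihood Mixtures for Classes with Sharp Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Mixture Based Clustering fits many Gaussians to the data and joins them by single linkage. Its analysis requires every fitted Gaussian to be small, and relies on the likelihood to make it so. We ask whether the likelihood does this, and how many Gaussians it needs.

We first treat $T$ separated classes on the line, each positive and analytic on a closed interval. The least Kullback–Leibler divergence attainable with $k$ Gaussians is
$$\exp\Big(-(\kappa+o(1))\sqrt{k/T}\Big),\qquad \kappa=\Big(2\pi\max_{0<\theta<\pi/2}\theta\cos\theta\Big)^{1/2}\approx1.878 .$$
We also find the sharp constant for the $L^1$ error. We then show that every variance in every optimal mixture is $O(k^{-1/2})$, and that single linkage recovers the classes. Finally, we show that the variances need not shrink in the plane. For a square, or a stack of parallel bars, every optimal diagonal mixture of every order has a variance exceeding an absolute constant.

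# Chapter 1. Introduction

Anyone who models a class by many small Gaussians faces two questions: "how many are needed?" and "what makes them small?"

Both arise in Tsedaka's Gaussian Mixture Based Clustering (GMBC) [12]. That report proves that a good approximation of separated classes splits into good approximations of the individual classes, provided that *every* component has small variance. The algorithm imposes no bound on the variances. Section 3.1 of the report argues informally that maximizing the likelihood shrinks all of them as the number of components grows. The choice of that number is left open.

We study both questions with unlimited data and exact maximization, so that sampling error and local optima play no part.

## 1.1 Approximation vs. Clustering

### 1.1.1 Approximation by Gaussians

Li and Barron [6] give a general $O(1/k)$ bound on the likelihood lost by using only $k$ components. Ma, Wu and Yang [7] determine, up to constant factors, the number of components needed when the target is itself a Gaussian location mixture and the variance is fixed. Such targets have no edges.

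The closest result is due to Darrow [4]. He finds the sharp root-exponential rate for uniform approximation of continuous piecewise analytic functions by *signed* sums of Gaussians. A corner costs asymptotically $L^2/\pi^2$ terms at accuracy $e^{-L}$, and the logarithmic scales of the terms follow a triangular law.

A mixture cannot cancel mass that falls outside the support. Its components must therefore stay many standard deviations away from an edge. This leads to different constants and calls for a different lower bound.

### 1.1.2 Clustering the fitted components

Aragam, Dan, Xing and Ravikumar [1] prove identifiability and consistency results for clustering an overfitted mixture. That the components of the best approximation can be grouped into the classes is a hypothesis of their framework, called regularity. Coretto and Hennig [3] relate maximum likelihood components to sufficiently separated classes when the number of components is fixed. We know of no earlier result controlling every component of an unconstrained fit as its order grows.

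## 1.2 Our Approach

We prove three results.

1. On the line, accuracy $e^{-L}$ costs about $0.142L^2$ components per edge in Kullback–Leibler divergence, and about $0.227L^2$ in $L^1$. We determine both constants exactly. Each class receives $(1+o(1))k/T$ components, whatever its weight or length (Corollary 2.6).
2. On the line, all fitted variances are $O(k^{-1/2})$, and GMBC recovers the classes (Theorems 2.10 and 3.1).
3. In the plane, the assertion that all variances shrink is false, even for a square (Theorem 3.2).

Several tools have earlier sources. Stopping Brownian motion at a space-time barrier is Root's idea [10]. Counting sign changes under heat flow goes back to Sturm; we use a topological argument of the kind found in Matano [8], and heat flow is applied to Gaussian mixtures in [2, 9]. Our exchange inequality is related to Runnalls' bound for merging components [11]. The deduction of a triangular law from separate lower bounds at each scale also appears in [4].

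Chapter 2 contains the analysis. Chapter 3 applies it to the algorithm and presents the planar example.

# Chapter 2. Theoretical Analysis

The argument has three parts. We first write the density as a continuous mixture of Gaussians that are as wide as the edges permit, and discretize it. We then prove a matching lower bound by adding a small oscillation to the error and tracing each positive half-wave to its own component. Last, we study exact optima by comparing the gain from adding a component with the cost of freeing one.

We write $\varphi_\tau$ for the centered Gaussian density of variance $\tau$. Positive constants $C,c$ may depend on the target and on fixed auxiliary parameters, but not on $k$, $L$ or the mixture.

**Definition 2.1.** A density $F=\sum_{j=1}^T\alpha_jf_j$ on $\mathbb R$ is *regular* if the classes $f_j$ are supported on disjoint compact intervals $I_j$, and on each $I_j$ the density $F$ agrees with a positive real-analytic function defined near $I_j$. Put $K=\bigcup I_j$. The $2T$ endpoints are the *edges*.

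**Definition 2.2.** A *term* is $g=\beta h$, where $\beta>0$ and $h$ is a Gaussian density, with diagonal covariance in the plane. For a finite sum of terms $q=\sum g_i$ and $p\in\{1,2\}$, put
$$D(q)=\int\Big(F\log\frac Fq-F+q\Big),\qquad H_p(q)=\int|F^{1/p}-q^{1/p}|^p .$$
Let $D_k$ be the infimum of $D$ over sums of at most $k$ terms. A minimizer is a *$k$-fit*.

Rescaling $q$ to mass one minimizes $D$ among its multiples, and at most doubles $H_1$. Thus the $k$-fits are exactly the mixtures maximizing $\int F\log q$. Comparing $r\log r-r+1$ with $(\sqrt r-1)^2$ gives
$$H_2(q)\le D(q)\le C\big(1+\log_+\sup(F/q)\big)H_2(q). \tag{2.1}$$

Our constants are
$$w_p=\min_{0<\theta<\pi/2}\frac{\sec\theta-1+2/p}{\theta},\qquad w_1\approx2.851,\quad w_2\approx1.782 .$$
Thus, for $0\le\theta<\pi/2$,
$$\tfrac12w_p\theta-\tfrac12(\sec\theta-1)\le 1/p, \tag{2.2}$$
with equality at the minimizer $\theta_p$. The secant enters both bounds through the identity
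$$\operatorname{Re}(re^{i\theta/2}-1)^2=(r-r_\theta)^2\cos\theta-\tfrac12(\sec\theta-1),\qquad r_\theta=\frac{\cos(\theta/2)}{\cos\theta}. \tag{2.3}$$

## 2.1 Constructing the Approximation

**Theorem 2.3.** *Let $F$ be regular. As $L\to\infty$, there are sums of at most $(1+o(1))Tw_pL^2/(2\pi)$ terms with $H_p\le e^{-L}$.*

*Proof.* Put $\delta=e^{-L}$, fix $\varepsilon=1/J$ with $J$ a large integer, and consider one class interval $[a,b]$.

*Step 1: a smooth extension.* Choose $0<\rho<(b-a)/4$ so that $F|_{[a,b]}$ extends holomorphically, with positive real part, to a neighborhood of $[a-\rho,b+\rho]+i[-\rho,\rho]$. Using this extension, put $\tau_0=\rho^2/(2L)$ and
$$f(\mu)=\mathbf 1_{[a-\rho,b+\rho]}(\mu)\int_{-\rho}^{\rho}F(\mu+iy)\varphi_{\tau_0}(y)\,dy .$$
Then $0\le f\le C$. For $x\in[a,b]$, the value $f*\varphi_{\tau_0}(x)$ is the integral of $F$ over the rectangle against a radial Gaussian centered at $x$. The mean value property on the disc of radius $\rho$ gives $|f*\varphi_{\tau_0}(x)-F(x)|\le C\delta$.

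*Step 2: a continuous mixture.* Define
$$\tau_j=\tau_0e^{-2j\varepsilon L},\qquad \ell_j=(1-j\varepsilon)L,\qquad d(\tau)=\sqrt{2\ell_j\tau}\quad(\tau_{j+1}<\tau\le\tau_j,\ 0\le j<J).$$
Start Brownian motion from the finite measure $f(\mu)\,d\mu$ and run it for time $\tau_0$. Let $\tau$ denote the time remaining. Mark a path at the first moment with $\tau>\tau_J$ at which it lies in $[a+d(\tau),b-d(\tau)]$. Let $\nu$ be the resulting measure of marks $(\mu,\tau)$.

By the strong Markov property, the final positions of marked paths have density
$$q_\infty(x)=\int\varphi_\tau(x-\mu)\,d\nu\le f*\varphi_{\tau_0}(x)\le C .$$

The marks with $\tau_{j+1}<\tau\le\tau_j$ have mass at most $Ce^{-j\varepsilon L}$. This is clear for $j=0$. For $j\ge1$ they lie within $\rho e^{-j\varepsilon L}$ of an edge, and with probability at least $1/2$ the path ends within twice that distance, so the claim follows from $q_\infty\le C$.

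A path with such a mark ends outside $[a,b]$ with probability at most $2e^{-\ell_j}$. Hence $q_\infty$ has mass at most $C\delta$ outside $[a,b]$.

An unmarked path ending in $[a,b]$ either ends within $2\rho\delta$ of an edge or moves at least $\rho\delta=\sqrt{2L\tau_J}$ during the last $\tau_J$ units of time. Both events have mass at most $C\delta$. Therefore
$$\|q_\infty-F\mathbf 1_{[a,b]}\|_1\le C\delta .$$

By continuity of paths, $\nu$ is carried by finitely many segments $\tau=\tau_j$, of length $O(\sqrt{L\tau_j})$, and by $J$ parabolic arcs at each edge.

*Step 3: the segments.* By [7, Theorem 3], a unit-variance location mixture with means in $[-M,M]$ is within $\chi^2$-divergence $\exp(-m\log(m/M^2))$ of an $m$-component mixture, provided $m/M^2$ exceeds an absolute constant. After rescaling, $M=O(\sqrt L)$. So $O(L)$ terms replace each segment with $L^1$ error at most $\delta$.

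*Step 4: the arcs.* Take $a=0$ and consider the $j$-th arc at this edge. Write $\ell=\ell_j$, $d_j=d(\tau_j)\asymp e^{-j\varepsilon L}$ and $\mu=e^t$. Then $t$ ranges over an interval of length $\varepsilon L$ ending at $\log d_j$, and
$$\varphi_\tau(x-\mu)=e^{-t}G(xe^{-t}),\qquad G(r)=\sqrt{\ell/\pi}\;e^{-\ell(r-1)^2}.$$
The measure $d\tilde\nu=e^{-t}d\nu$ on this arc has mass at most $Ce^{\varepsilon L}$.

Put $M(u)=G(e^u)(1-e^{-4\ell e^u})$. For real $u$ it differs from $G(e^u)$ by at most $\sqrt\ell\,e^{-\ell}$. Shift its Fourier integral to $\operatorname{Im}u=\pm\theta_p/2$. Using $|1-e^{-4\ell z}|\le4\ell|z|$ for $\operatorname{Re}z\ge0$, identity (2.3), and equality in (2.2), we obtain
$$|\widehat M(\xi)|\le C\ell\,e^{-\ell/p}\,e^{-\theta_p(|\xi|-w_p\ell)/2}.$$
Let $P=\varepsilon L+1+\log\ell$ and $n=\lfloor w_p\ell P/(2\pi)\rfloor$. By Poisson summation, $\sum_mM(u+mP)$ is within $C\ell e^{-\ell/p}$ of a trigonometric polynomial of period $P$ and degree at most $n$.

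We also have $0\le M(u)\le C\ell^{3/2}e^{u-\ell}$ for $u\le-\log\ell$, and $0\le M(u)\le\sqrt\ell\,e^{-\ell u}$ for $u\ge1$. Fix $x>0$ and let $u=\log x-t$. Either $u$ avoids $(-\log\ell,1)$ along the whole arc, or all its translates $u+mP$ with $m\ne0$ do. In either case $t\mapsto G(xe^{-t})$ is within $C\ell e^{-\ell/p}$ of a trigonometric polynomial of period $P$ and degree at most $n$, possibly zero.

Substitute $\zeta=\tan(\pi(t-t_*)/P)$, where $t_*$ is the midpoint of the range of $t$. These trigonometric polynomials become polynomials of degree at most $2n$ divided by $(1+\zeta^2)^n$. Gauss quadrature for $(1+\zeta^2)^{-n}d\tilde\nu$ therefore gives a positive measure with at most $n+1$ atoms on the arc that integrates all of them as $\tilde\nu$ does. In particular it has the same mass.

The resulting change $E$ in the mixture satisfies $|E(x)|\le CLe^{\varepsilon L-\ell/p}$ for $x>0$, so
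$$\int_0^{2d_j}|E|^p\le CL^2e^{2\varepsilon L}\delta .$$
Both the old and the new mixture on the arc have weight at most $Cd_je^{\varepsilon L}$, and each of their Gaussians has mass at most $2e^{-\ell}$ outside $(0,2d_j)$. The integral of $|E|$ outside that interval is thus at most $Ce^{\varepsilon L}\delta$.

*Step 5: counting.* Summing over the classes gives $q=F+E'+E''$, with $E'$ supported on $K$ and
$$\|E'\|_p^p+\|E''\|_1\le CL^2e^{2\varepsilon L}\delta .$$
Since $F\ge c$ on $K$, comparison with $\sqrt{|F+E'|}$ gives $\|\sqrt q-\sqrt F\|_2\le\|E''\|_1^{1/2}+C\|E'\|_2$. For either value of $p$, then, $H_p(q)\le e^{-(1-3\varepsilon)L}$ for large $L$. The number of terms is at most
$$2T\sum_{j<J}\frac{w_p\ell_j\,\varepsilon L}{2\pi}+O(L\log L)=(1+\varepsilon+o(1))\frac{Tw_pL^2}{2\pi}.$$
Replace $L$ by $L/(1-3\varepsilon)$ and let $\varepsilon\to0$. □

## 2.2 The Lower Bound

For a term with mean $\mu_i$ and variance $\sigma_i^2$, define
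$$g_i(x,\tau)=\beta_i\varphi_{\sigma_i^2-\tau}(x-\mu_i)\quad(\tau<\sigma_i^2),\qquad g_i(x,\tau)=0\quad(\tau\ge\sigma_i^2).$$
Away from its *source* $(\mu_i,\sigma_i^2)$, this is a smooth solution of
$$u_\tau+\tfrac12u_{xx}=0. \tag{2.4}$$

**Lemma 2.4.** *Let $Q=\{x_0\le x\le x_1,\ 0\le\tau\le x^2/(2\ell)\}$ with $x_0,\ell>0$. Let $W$ be a smooth solution of (2.4) on $Q$, and put $u=W+\sum_{i=1}^mg_i$. Suppose that the top and the two sides of $Q$ contain no source, and that $u<0$ on them. If $u(\cdot,0)$ is positive at $n$ points, and negative somewhere between each consecutive pair, then $n\le m$.*

*Proof.* Combine terms with equal sources. After subtracting a small constant from $W$, we may assume that $W_i=u-g_i$ is nonzero at the $i$-th source whenever that source lies in $Q$. Let $U$ be the set of points of $Q$, other than sources, where $u>0$. Three facts give the result.

*A source lies in the closure of at most one component of $U$.* If $W_i>0$ at the source, a punctured neighborhood lies in $U$. If $W_i<0$, take a small box around the source. In this box $u<0$ for $\tau\ge\sigma_i^2$. For $\tau<\sigma_i^2$, the function $\log g_i-\log(-W_i)$ is concave in $x$ and positive at $x=\mu_i$. So the part of $U$ in the box is connected.

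*Every component of $U$ has a source in its closure.* Otherwise, for small $\epsilon>0$, the maximum of $u+\epsilon\tau$ on the closure is attained in the component itself. This point is off the top and sides, so $u_{xx}\le0$ and $u_\tau\le-\epsilon$ there. This contradicts (2.4).

*The $n$ points lie in different components.* Otherwise join two of them by a simple arc in $U$ that meets $\tau=0$ only at its ends. With the bottom segment, the arc bounds a compact region of $Q$ containing a point where $u<0$. Since $u$ is lower semicontinuous, $u-\epsilon\tau$ attains its minimum on this region. For small $\epsilon$ it does so at a point $(x_*,\tau_*)$ off the arc. Near this point and for $\tau\ge\tau_*$, the function $u$ agrees with a smooth solution, even if the point is a source. Hence $u_{xx}\ge0$ and $u_\tau\ge\epsilon$ there, again a contradiction. □

**Theorem 2.5.** *Let $F$ be regular. Fix an edge and $0<t<t'<1$. If $H_p(q)\le e^{-L}$, then $q$ has at least*
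$$\Big(\frac{w_p}{2\pi}\int_t^{t'}(1-u)\,du-o(1)\Big)L^2$$
*terms whose means lie inside the class, at a distance in $(e^{-t'L},e^{-tL}]$ from that edge. The $o(1)$ is uniform in $q$.*

*Proof.* By subdividing $[t,t']$, it suffices to prove the bound with $(1-t')(t'-t)$ in place of the integral. Put the edge at $0$, with the class on its right. Let
$$\delta=e^{-L},\qquad A=e^{-t'L},\qquad B=e^{-tL}.$$
Call a term *inner* if $\mu_i\in(A,B]$, and *outer* otherwise. We may assume that the number $m$ of inner terms is at most $L^3$. Write $\ell_i=\mu_i^2/(2\sigma_i^2)$. The mass of $q$ is at most $4$, and its mass on a fixed interval $(-\gamma,0)$ where $F=0$ is at most $\delta$.

*Step 1: the outer terms have mass at most $C\delta$ on $Z=[2A,B/L]$.* Let $x\in Z$.

- If $\mu_i\le A$, then $g_i(x)\le g_i(2A-x)$.
- If $\mu_i>B$ and $\ell_i\le8L$, then $g_i(x)=e^{4\ell_ix/\mu_i}g_i(-x)\le e^{32}g_i(-x)$.
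- If $\mu_i>B$ and $\ell_i>8L$, then $h_i$ has mass at most $e^{-\ell_i/4}\le\delta$ to the left of $\mu_i/2$.

The reflected points lie in $(-\gamma,0]$, so integration proves the claim.

*Step 2: a region on whose boundary the inner terms are small.* Every inner term satisfies
$$g_i(0)\le CL\delta/A. \tag{2.5}$$
If $\ell_i\le8L$, this follows from $g_i\ge e^{-24}g_i(0)$ on $[-\mu_i/L,0]$. Otherwise use $g_i(0)\le C\sqrt{\ell_i}\,e^{-\ell_i}/\mu_i$.

Fix a small $\varepsilon>0$. Choose $\ell$ within distance $1$ of $(1-t'-2\varepsilon)L$ so that $|\ell-\ell_i|\ge1/(4L^3)$ for every inner term. Consider a point $\tau=x^2/(2\ell)$, $x>0$, at which $\rho^2=\sigma_i^2-\tau>0$. By Cauchy–Schwarz, $\ell_i\le\ell+(x-\mu_i)^2/(2\rho^2)$. Hence
$$g_i(x,\tau)\le(\sigma_i/\rho)\,e^{\ell}g_i(0).$$
If $\rho\ge L^{-6}\sigma_i$, this is at most $CL^7e^{-2\varepsilon L}$ by (2.5).

Suppose instead that $\rho<L^{-6}\sigma_i$. We have $x/\sigma_i=\sqrt{2\ell(1-\rho^2/\sigma_i^2)}$ and $\mu_i/\sigma_i=\sqrt{2\ell_i}$. The choice of $\ell$ therefore gives $|x-\mu_i|\ge L^{-5}\max(\sigma_i,\mu_i)$. Thus $z=|x-\mu_i|/\rho\ge L$, and
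$$g_i(x,\tau)\le4ze^{-z^2/2}/|x-\mu_i|\le\delta .$$

Next let $x=2B$ and $\tau\le x^2/(2\ell)$. We claim that $g_i(x,\tau)\le\sqrt2\,g_i(x)$, which is at most $\sqrt2\,g_i(0)$. This is immediate for $\tau\le\sigma_i^2/2$. Otherwise $\sigma_i\le x-\mu_i$, and reducing the variance reduces the value at $x$.

Take $x_1=2B$, and take $x_0\in(0,A)$ small enough, using continuity at $(0,0)$. The sum of the inner terms is then $o(1)$ on the top and sides of $Q$, which contain no source.

*Step 3: an oscillating solution.* Put $\omega=w_p(\ell-1)$, $\eta=e^{-(1-t'-\varepsilon)L/p}$, and
$$v(x,\tau)=\eta\operatorname{Re}\int(x+iy)^{i\omega}\varphi_\tau(y)\,dy .$$
This is a smooth solution of (2.4) for $x>0$, with $v(x,0)=\eta\cos(\omega\log x)$. At a point of $Q$ with $\tau>0$, let $\lambda=x^2/(2\tau)\ge\ell$. Scaling gives
$$|v|\le\eta\sqrt{\lambda/\pi}\;\Big|\int_{\operatorname{Re}z=1}z^{i\omega}e^{\lambda(z-1)^2}dz\Big| .$$
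Move the contour to the hyperbola
$$z=r_\theta e^{i\theta/2}=\tfrac12(1+\sec\theta+i\tan\theta),\qquad|\theta|<\pi/2 .$$
On the horizontal connecting segments, $\operatorname{Re}(z-1)^2$ is at most its value on the hyperbola, so their contributions tend to zero. By (2.3) and (2.2), the modulus of the integrand on the hyperbola is at most
$$e^{(\ell-1)/p}\,e^{-(\lambda-\ell+1)(\sec\theta-1)/2}.$$
The second factor has integral at most $C(\lambda-\ell+1)^{-1/2}$ with respect to $|dz|$. Hence $|v|\le C\eta\sqrt\ell\,e^{\ell/p}=o(1)$ on $Q$.

*Step 4: counting signs.* Let $R(x,\tau)$ be the polynomial solution of (2.4) whose value at $\tau=0$ is the Taylor polynomial of $F$ at $0^+$ of degree $\lceil1/t\rceil$. Then $|R(x,0)-F(x)|\le C\delta$ on $Z$, and $R=F(0^+)+o(1)$ on $Q$. Consequently
$$u=v-R+\sum_{\text{inner}}g_i$$
is negative on the top and sides of $Q$.

Each interval $\{x:|\omega\log x-\pi j|\le\pi/3\}$ contained in $Z$ has length at least $cA/L$. By Step 1 and the bound on $H_p$, it contains a point where
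$$|F^{1/p}-q^{1/p}|^p+\sum_{\text{outer}}g_i\le CL\delta/A .$$
At this point $|u(x,0)-v(x,0)|\le C(L\delta/A)^{1/p}=o(\eta)$, so $u(x,0)$ has sign $(-1)^j$. Lemma 2.4 gives
$$m\ge\frac{\omega}{2\pi}\log\frac{B}{2AL}-O(1)=\Big(\frac{w_p}{2\pi}(1-t'-2\varepsilon)(t'-t)-o(1)\Big)L^2 .$$
Let $\varepsilon\to0$. □

**Corollary 2.6.** *Let $F$ be regular, and let $E_k$ be the infimum of $\|F-q\|_1$ over mixtures of $k$ Gaussians. Then*
$$-\log D_k\sim\sqrt{\frac{2\pi k}{w_2T}},\qquad-\log E_k\sim\sqrt{\frac{2\pi k}{w_1T}} .$$
*For any sequence of $k$-fits, any edge and any $0<t<t'<1$, the fraction of means lying inside the class at a distance in $(D_k^{t'},D_k^{t}]$ from that edge tends to $\frac1T\int_t^{t'}(1-u)\,du$. In particular, each class contains $(1+o(1))k/T$ means.*

*Proof.* Sum Theorem 2.5 over the $2T$ edges, and let $t\to0$ and $t'\to1$. Together with Theorem 2.3, this shows that the least number of terms giving $H_p\le e^{-L}$ is asymptotic to $Tw_pL^2/(2\pi)$.

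Adding the single term $e^{-L}\varphi_1$ to a sum with $H_2\le e^{-L}$ makes $F/q\le Ce^L$, and hence $D\le CLe^{-L}$ by (2.1). Since also $H_2\le D$, inversion gives both rates.

Finally take $L=-\log D_k$. The lower bounds of Theorem 2.5, over disjoint ranges, account for all but an arbitrarily small fraction of the $k$ terms. Each is therefore an asymptotic equality. □

## 2.3 Exact Maximizers

A small error does not by itself make every variance small, since a wide component may have tiny weight. We must use optimality. In the next three lemmas, $F$ is a bounded, compactly supported density on the line or the plane. We write $\pi_i=g_i/q$ for the posterior probability of component $i$, and $\psi=\log q$.

**Lemma 2.7.** *A $k$-fit exists. In every $k$-fit, the measure $F\pi_i$ has the same mass, means and coordinate variances as $g_i$. Consequently the means and variances are bounded, and*
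$$\beta_i\le CV_i,\qquad g_i\le C, \tag{2.6}$$
*where $V_i$ is the product of the standard deviations of $h_i$, and $C$ depends only on $\sup F$.*

*Proof.* Differentiate $D$ along $g_ie^{\epsilon\phi}$, where $\phi$ is $1$, a coordinate, or the square of a coordinate. This gives $\int F\pi_i\phi=\int g_i\phi$. By Chebyshev's inequality, at least half of the mass of $F\pi_i$ lies in a box of volume at most $16V_i$. This proves (2.6).

For existence, apply one EM step to each member of a minimizing sequence. The step replaces $g_i$ by the term with the moments of $F\pi_i$, and does not increase $D$ [5]. The new terms have bounded parameters and satisfy (2.6). Along a subsequence the parameters converge, and any degenerating term tends to zero almost everywhere. The integrand of $D$ is nonnegative, so Fatou's lemma shows that the limit is a minimizer. □

The *gain* of a term $g$ is
$$\Lambda(g)=D(q)-D(q+g)=\int F\log(1+g/q)-\int g .$$
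For a $k$-fit it is at most $D_k$. For a Gaussian density $h$, put $c_i(h)=\int F\pi_i\log_+(h_i/h)$.

**Lemma 2.8.** *Let $q$ be a $k$-fit and $g$ any term. Then:*

1. *$\Lambda(g)\le-\int F\log(1-\pi_i)$ for every $i$.*
2. *$\Lambda(g)\le c_i(h)+c_j(h)$ for every $h$ and $i\ne j$.*
3. *$\Lambda(g)\le c_i(h)$ for every $i$, if $g$ is a multiple of $h$.*

*Suppose further that, in each coordinate, the standard deviation of $h_i$ and the distance between the means of $h_i$ and $h$ are at most a constant times the standard deviation of $h$. If $V$ is the product of the standard deviations of $h$, then*
$$c_i(h)\le C\beta_i\big(1+\log_+(V/\beta_i)\big)\le C'V. \tag{2.7}$$

*Proof.* In each case we form a sum $q'$ of at most $k$ terms, so that $\Lambda(g)\le D(q')-D(q+g)$.

For (1), take $q'=q+g-g_i$. It has smaller mass than $q+g$, and $q'/(q+g)\ge1-\pi_i$.

For (2) and (3), replace the indicated densities in $q+g$ by $h$, and combine the multiples of $h$. The mass is unchanged. Jensen's inequality gives
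$$\log\frac{q'}{q+g}\ge\sum\frac{g_i}{q+g}\log\frac h{h_i}\ge-\sum\pi_i\log_+\frac{h_i}h ,$$
where the sums run over the replaced terms.

For (2.7), bound $\log(h_i/h)$ by $\log(V/V_i)$ plus the nonnegative quadratic form in the exponent of $h$, and apply Lemma 2.7. □

**Lemma 2.9.** *Let $F(x,y)=F_1(x)F_2(y)$, where $F_1$ is regular and $F_2$ is a density; on the line, omit $y$. For a $k$-fit, let $\mu_i,\sigma_i$ be the parameters in the $x$ direction, and put*
$$s=\min_{i,e}\max(|\mu_i-e|,\sigma_i),$$
*where $e$ ranges over the edges of $F_1$. Then $\int F\psi_x^2\le C/s$, with $C$ depending only on $F_1$.*

*Proof.* Call the integral $S$. The function $\partial_x^2g_i$ has integral zero and equals $g_i$ times a quadratic in $x$. Lemma 2.7 therefore gives $\int Fq_{xx}/q=0$. Hence
$$S=-\int F\psi_{xx}\le C\sqrt S+\sum_eF_1(e)\int F_2(y)\,\partial_n\psi(e,y)\,dy ,$$
where $\partial_n$ is the derivative into the class.

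Let $r$ be the smaller of $s$ and the shortest class length. Since $s$ is bounded, $r\ge cs$. Consider a left edge at $0$ and put $a_i=r\mu_i/\sigma_i^2$, so that $r\psi_x(0,y)=\sum\pi_i(0,y)a_i$. If $\mu_i\ge0$, then $\mu_i\ge r$ or $\sigma_i\ge r$. In both cases
$$\log\frac{g_i(r,y)}{g_i(0,y)}=a_i-\frac{r^2}{2\sigma_i^2}\ge\frac{a_i-1}2 .$$
The remaining terms have $a_i<0$. By Jensen's inequality,
$$e^{r\psi_x(0,y)/2}\le\sum\pi_i(0,y)e^{a_i/2}\le1+e^{1/2}\frac{q(r,y)}{q(0,y)} .$$
Thus $r\psi_x(0,y)\le C+2|\psi(r,y)-\psi(0,y)|$. The $F_2$-average of the right side is at most $C+C\sqrt{rS}$. Right edges are symmetric, so
$$S\le C\big(\sqrt S+1/r+\sqrt{S/r}\big),$$
which gives $S\le C/r$. □

**Theorem 2.10.** *Let $F$ be regular. For all large $k$, every $k$-fit satisfies*
$$\min_Kq\ge e^{-C\sqrt{\log k}},\qquad\max_i\sigma_i^2\le Ck^{-1/2},\qquad\max_i\operatorname{dist}(\mu_i,K)\le\sqrt{D_k}.$$

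*Proof.* Put $d=-\min_K\psi$ and $m=d+\log k$. To prove the first bound we may assume that $d$ exceeds a large constant.

*A large gain is available.* By Lemma 2.9, $|\psi(x)-\psi(x')|\le C\sqrt{|x-x'|/s}$ within a class. So $\psi\le-d/2$ on an interval in $K$ of length $r=c\min(d^2s,1)$. A term $g$ of weight $r$ and standard deviation $r$, centered in this interval, is at least $1/5$ on it. Hence $\Lambda(g)\ge crd$. Since $\Lambda(g)\le D_k\to0$, we must have $d^2s<1$, and
$$cd^3s\le\Lambda(g)\le D_k. \tag{2.8}$$
In particular $\rho=4s\sqrt m$ tends to zero, by Corollary 2.6.

*A component can be freed cheaply.* Suppose $s$ is attained by component $1$ at a left edge $0$. If another component has $\max(|\mu_j|,\sigma_j)\le2\rho$, then Lemma 2.8(2) with $h=\varphi_{\rho^2}$ gives $\Lambda(g)\le C\rho$.

Suppose there is no such component. For $x\in K$ with $|x|\ge\rho$, (2.6) gives
$$\pi_1(x)\le Ce^{d-x^2/(8s^2)}\le Ce^{-x^2/(16s^2)}\le\tfrac12 .$$
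These points contribute at most $Cs$ to the integral in Lemma 2.8(1).

Moreover, some $j\ne1$ has $g_j(\rho)\ge e^{-m}/2$. By (2.6), $|\rho-\mu_j|\le C\sigma_j\sqrt m$. Since $|\mu_j|>2\rho$ or $\sigma_j>2\rho$, we also have $\rho\le C\sigma_j\sqrt m$. It follows that $g_j\ge e^{-Cm}$ on $[-\rho,\rho]$. On that interval, $-\log(1-\pi_1)\le\log(1+g_1/g_j)\le Cm$.

In both cases, then, $\Lambda(g)\le Csm^{3/2}$. With (2.8) this gives $d^2\le C(d+\log k)$, which is the first bound.

*The individual components.* Lemma 2.7 gives $\int Fh_i/q=1$. By (2.1), $\int_K(F/q-1)_+^2\le Ce^{2d}D_k$. Hence
$$\int_{K^c}h_i=\int_K(F/q-1)h_i\le Ce^d\sqrt{D_k/\sigma_i}.$$

If $\sigma_i\ge\sqrt{D_k}$, the right side is at most $D_k^{1/5}$ for large $k$. The parameters are bounded, so the left side is at least $ce^{-C/\sigma_i^2}$, and is at least $c$ if $\mu_i\notin K$. Therefore $\mu_i\in K$ and $\sigma_i^2\le C/\log(1/D_k)\le Ck^{-1/2}$.

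If $\sigma_i<\sqrt{D_k}$, the variance bound is immediate. The measure $F\pi_i$ is carried by $K$ and has mean $\mu_i$ and variance $\sigma_i^2$, so $\operatorname{dist}(\mu_i,K)\le\sigma_i$. □

# Chapter 3. The GMBC Algorithm

## 3.1 The Algorithmic Scheme

With unlimited data and exact optimization, the scheme of [12] takes the following form.

**Algorithm 1.**

1. Choose any $k$-fit of $F$, with no constraint on weights or variances.
2. Cluster its means by single linkage, and return the partial sum belonging to each cluster.

**Theorem 3.1.** *Let $F$ be regular. Stop single linkage either at $T$ clusters or at any fixed positive threshold smaller than every gap between classes. For all large $k$, Algorithm 1 returns exactly $T$ partial sums $q_1,\dots,q_T$. In left-to-right order they satisfy*
$$\|q_j-\alpha_jf_j\|_1\le\sqrt{2D_k}+2D_k .$$

*Proof.* Assign each component to the interval nearest its mean, which is within $\sqrt{D_k}$ of that mean. For every $x\in K$, Theorem 2.10 gives a term with $g_i(x)\ge k^{-2}$. By (2.6),
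$$|x-\mu_i|\le C\sigma_i\sqrt{\log k}\le Ck^{-1/4}\sqrt{\log k}.$$
So every group is nonempty, and consecutive means within a group are $o(1)$ apart. Different groups are separated by a class gap, up to $o(1)$. Single linkage therefore returns these groups.

For large $k$, the mass of each component beyond a gap adjacent to its interval is at most its mass in that gap. Hence
$$\sum_j\int_{I_j^c}q_j\le2\int_{K^c}q\le2D_k .$$
Each class error is at most this sum plus $\|F-q\|_1$, and Pinsker's inequality bounds the latter by $\sqrt{2D_k}$. □

## 3.2 The "Bars" Density

Let $Y\subseteq[0,1]$ be a finite union of disjoint closed intervals of total length $|Y|\ge3/4$. Let $F$ be uniform on $[0,1]\times Y$. Its classes are horizontal bars, and the unit square is a special case. As in [12], the covariances are diagonal.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for every such $Y$ and every $k\ge1$, every $k$-fit has a component $i$ whose vertical variance is at least $c$. A bar of height $b$ carries at most a fraction $Cb^{2/3}$ of the mass of $F\pi_i$.*

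When all bars are thin, this component thus belongs to no single class, however large $k$ is.

*Proof.* All constants in this proof are absolute. Let $\Psi(x)$ be the average of $\psi(x,\cdot)$ over $Y$.

*The fit is too low along the sides.* The function $\partial_x((x-1)g_i)$ has integral zero and equals $g_i$ times a quadratic in $x$. Lemma 2.7 gives
$$0=\int F\,\big(1+(x-1)\psi_x\big)=1+\Psi(0)-\int_0^1\Psi .$$
The same argument applies with $x$ in place of $x-1$. Since $\int_0^1\Psi=-\log|Y|-D_k$, we obtain the exact identity
$$\Psi(0)=\Psi(1)=-\log|Y|-1-D_k. \tag{3.1}$$

By reflection, assume that the number $s\le1/2$ of Lemma 2.9 is attained by component $1$ at $x=0$. That lemma gives $|\Psi(x)-\Psi(0)|\le C\sqrt{x/s}$. So, with $r=c_0s$ for a small absolute constant $c_0$,
$$\Psi(x)\le\log(4/3)-0.9\qquad(0\le x\le r).$$

*A long Gaussian profits from this.* Let $h$ have mean $(r/2,1/2)$ and variances $r^2/12$ and $1/9$. The average of $(y-1/2)^2$ over $Y$ is at most $1/(12|Y|)\le1/9$. The average of $\log(rh/q)$ over $[0,r]\times Y$ is therefore at least
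$$0.9-\log\frac43-\log\frac{2\pi e}{\sqrt{108}}>0.1 .$$
This strip has $F$-mass $r$. By convexity of $z\mapsto\log(1+e^z)$, for a small absolute $a>0$,
$$\Lambda(arh)\ge r\big(\log(1+ae^{0.1})-a\big)\ge cs .$$

*Component 1 must already be long.* Lemma 2.8(3) and (2.7) give
$$cs\le C\beta_1\big(1+\log_+(s/\beta_1)\big).$$
Hence $\beta_1\ge cs$. But (2.6) gives $\beta_1\le Cs\,\sigma_{1,y}$, where $\sigma_{1,y}$ is the vertical standard deviation. Thus $\sigma_{1,y}\ge c$.

Finally, $\int F\pi_1x^2\le2s^2\beta_1$. Splitting a bar of height $b$ at $x=Rs$ shows that its $F\pi_1$-mass is at most $\frac43bRs+2\beta_1/R^2$. Take $R=b^{-1/3}$ and use $s\le C\beta_1$. □

## 3.3 Discussion

With unlimited data on the line, the number of Gaussians is governed by the edges. The weights, lengths and shapes of the classes do not appear in Corollary 2.6. For any fixed $a>0$, all but $o(k)$ of the fitted means lie within $k^{-a}$ of an edge.

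Identity (3.1) explains why the plane behaves differently. Along a vertical side, the geometric mean of the fit is below $1/e$ times the true density, for every $k$. A thin layer therefore always remains to be filled. If the finest component at the sides were short, exchanging it for a long one would raise the likelihood.

The long component is light: the proof gives $\beta_1\le Cs\le CD_k$. Theorem 3.2 shows that the likelihood does not supply the uniformly small variances assumed in [12]. It does not show that single linkage fails on this density.

Our results concern global maximizers of the population likelihood, and make no claim about the local optima found by EM on a finite sample. We have also not shown that the exponent in the variance bound $k^{-1/2}$ is optimal.

# Chapter 4. Summary

We asked how many Gaussians a class needs, and whether maximum likelihood makes each of them small. For regular classes on the line, we found the exact root-exponential rate and the limiting allocation of the components. There every variance tends to zero, and single linkage recovers the classes. For a square or a stack of bars, every optimal diagonal mixture keeps a long component along a side. A guarantee for GMBC in the plane must therefore impose the variance bound explicitly, or allow for light components that violate it.
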